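# A short proof of the second order minimax theorem for the invariant density of a diffusion, with a corrected constant

Claude

*Autonomous unpublished manuscript*

**Summary:** Dalalyan and Kutoyants (2004) studied the estimation of the invariant density of a stationary diffusion with unit diffusion coefficient, over a Sobolev ball of integer smoothness $k\ge2$ centred at a Gaussian density. They stated that the second order minimax risk is equivalent to $-2\Pi(k,R)\,T^{-2k/(2k-1)}$, with $\Pi(k,R)$ explicit. We give a short, self-contained proof that it is equivalent to $-\Pi(k,R)\,T^{-2k/(2k-1)}$. We assume that the centre of the ball satisfies the side conditions on the trend, with a margin in the growth condition. Their lower bound is thus recovered in a stronger form, while their claim that it is attained is false by a factor of two. A kernel estimator attains the correct bound.

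*Key words and phrases:* ergodic diffusion, invariant density, second order minimax, van Trees inequality, time reversal.

## 1 Introduction

**The model.** A path $X^T=\{X_t,\ 0\le t\le T\}$ of the diffusion

$$dX_t=S(X_t)\,dt+dW_t \tag{1.1}$$

is observed. The unknown trend belongs to the set $\Sigma$ of continuous functions with $\limsup_{|x|\to\infty}\operatorname{sgn}(x)S(x)<0$. The process is then ergodic, with invariant density

$$f_S(x)\propto\exp\Big\{2\int_0^xS(z)\,dz\Big\}$$

and distribution function $F_S$. As in Dalalyan and Kutoyants [2], $X_0$ has density $f_S$, and $f_S$ is to be estimated. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$.

**First order efficiency.** Put

$$\psi_S(x,y)=2f_S(x)\,\frac{F_S(y)-\mathbf 1_{\{y>x\}}}{f_S(y)},\qquad \|g\|_S^2=\iint g(x,y)^2f_S(y)\,dx\,dy .$$

For some $\gamma>0$ we have $f_S(x)\le f_S(y)e^{-\gamma(x-y)}$ whenever $x>y$ and $y$ is large, and symmetrically at $-\infty$. Hence the $L^1$ and $L^2$ norms of $\psi_S(\cdot,y)$ are bounded in $y$, and

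$$\mathcal R(S)=\|\psi_S\|_S^2<\infty .$$

The quantity $\mathcal R(S)/T$ is the first order efficiency bound for the mean integrated squared error. Many estimators attain it; see Kutoyants [9].

**Second order minimax approach.** To separate these estimators, [2] uses the risk

$$\mathcal R_T(\bar f_T,f_S)=\mathbf E_S\|\bar f_T-f_S\|^2-T^{-1}\mathcal R(S),$$

following the work of Golubev and Levit [6] on distribution functions. Let

$$\Pi=\Pi(k,R)=(2k-1)\Big(\frac{4k}{\pi(k-1)(2k-1)}\Big)^{\frac{2k}{2k-1}}R^{-\frac1{2k-1}}. \tag{1.2}$$

The main result of [2] concerns the maximum of $T^{2k/(2k-1)}\mathcal R_T$ over a set $\Sigma_*$ described below. Theorem 3.1 there says that this maximum is asymptotically at least $-2\Pi$ for every estimator. Theorem 4.1 there says that a certain estimator attains $-2\Pi$.

*The second statement is false, so the result cannot be proved as printed.* Under the compatibility condition (1.4) below, we prove both statements with $\Pi$ in place of $2\Pi$, using a simpler estimator. Our lower bound implies their first statement and contradicts their second. Remark 4.3 identifies the faulty step in [2].

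**The methodology.** We keep the plan of [2] and [6]: the filter and the Gaussian prior of Pinsker [11], and the van Trees inequality (Gill and Levit [5]). The proof in [2], which is the only one we know, cuts the line into shrinking intervals. It must then control truncation errors and boundary terms, and estimate derivatives of $f_S$ at every endpoint.

We use no such partition. The lower bound rests on one sine basis, independent of $T$, transported to the line by a change of variable. Warped bases are familiar from regression (Kerkyacharian and Picard [8]). The prior is supported inside the parameter set, and completing a square cancels the first order risk exactly.

The upper bound follows from two variance inequalities valid for every $T$. They are instances of standard ideas on reversible processes (Kipnis and Varadhan [13], Lyons and Zheng [10]). The kernel is the one known from density estimation with independent data (Schipper [12], Dalelane [3]).

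Besides textbook analysis and the theorems of Itô and Girsanov, we use two classical facts.

* **(F1)** The stationary solution of (1.1) is reversible: $(X_{T-t})_{t\le T}$ and $(X_t)_{t\le T}$ have the same law. This is the symmetry of the transition density with respect to the speed measure [7, §4.11].
* **(F2)** If $\eta$ is a standard normal vector and $\Phi$ is $\ell$-Lipschitz, then $\operatorname{Var}\Phi(\eta)\le\ell^2$. This is the Gaussian Poincaré inequality [1, §3.7].

**The parameter set.** Fix an integer $k\ge2$ and $R>0$. Given a centre $S_*$ with invariant density $f_*$, let

$$\Sigma(k,R)=\{S\in\Sigma:\ \|f_S^{(k)}-f_*^{(k)}\|^2\le R\}.$$

In [2] the centre is $S_*(x)=-x$, and $\Sigma_*$ is the part of $\Sigma(k,R)$ satisfying side conditions with positive constants $\gamma_*,A_*,C_*,\nu_*$. We write these conditions as

$$\operatorname{sgn}(x)S(x)\le-\gamma_*\ \text{ for }|x|>A_*,\qquad |S(x)|\le C_*(1+|x|^{\nu_*})\ \text{ for all }x. \tag{1.3}$$

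The exact form of the growth bound plays no role, and that bound may also be omitted. We assume that the centre satisfies (1.3), with a margin in the growth bound:

$$\gamma_*\le A_*,\qquad \inf_x\big\{C_*(1+|x|^{\nu_*})-|x|\big\}>0. \tag{1.4}$$

No such condition is listed in [2]. One is implicit in their lower bound, which perturbs the centre, and without one $\Sigma_*$ can be empty.

**Theorem 1.1** *Let $k\ge2$ be an integer, $R>0$ and $S_*(x)=-x$, and assume (1.4). Then the estimator $\hat f_T$ defined in (4.1) satisfies*

$$\lim_{T\to\infty}T^{\frac{2k}{2k-1}}\inf_{\bar f_T}\sup_{S\in\Sigma_*}\mathcal R_T(\bar f_T,f_S)=\lim_{T\to\infty}T^{\frac{2k}{2k-1}}\sup_{S\in\Sigma_*}\mathcal R_T(\hat f_T,f_S)=-\Pi(k,R),$$

*where the infimum is over all estimators.*

Throughout, the cut-off frequency $\Omega=\Omega_T$ is defined by $\Omega^{2k-1}=\pi(k-1)(2k-1)RT/(4k)$. Thus

$$\Pi\,T^{-\frac{2k}{2k-1}}=(2k-1)R\,\Omega^{-2k}=\frac{4k}{\pi(k-1)\,T\Omega}. \tag{1.5}$$

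Section 2 motivates the constructions. Section 3 proves the lower bound, using three lemmas from Section 5. Section 4 treats the estimator and concludes the proof of Theorem 1.1.

## 2 Heuristic explanation

Nothing in this section is used in the proofs.

The function $\psi_S$ has a jump of size $2$ on the diagonal. The empirical characteristic function therefore has variance about $4/(T\omega^2)$ at high frequencies $\omega$. Damping the frequencies of order $\Omega$ and higher saves a variance of order $1/(T\Omega)$ and costs a squared bias $R\Omega^{-2k}$. Balancing the two leads to (1.5).

For the lower bound, expand $S-S_*$ in an orthonormal basis $(s_j)$ of $L^2(f_*)$. Each coefficient is observed with noise variance about $1/T$, and it moves the density in some direction $a_j$. A normal prior of variance $\sigma_j^2$ on this coefficient lowers the risk by $\lambda_j\|a_j\|^2/T$, where $\lambda_j=1/(1+T\sigma_j^2)$.

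We take $s_j$ with local frequency $\pi jp(x)$, where $p$ is a probability density. To imitate a single cut-off $\Omega$, the function $p$ should be almost constant where $f_*$ has its mass. In the tails it should decay a little more slowly than $f_*$. This keeps $\int f_*/p$ finite and the perturbations of the trend uniformly small.

## 3 Lower bound

The bound already holds on an arbitrarily small uniform neighbourhood of the centre.

**Theorem 3.1** *Let $k\ge2$ be an integer and $R,\varepsilon>0$. Let $S_*$ be infinitely differentiable and equal to $-x$ outside a compact set. Then*

$$\liminf_{T\to\infty}\ T^{\frac{2k}{2k-1}}\ \inf_{\bar f_T}\ \sup_{S\in\Sigma(k,R),\ \|S-S_*\|_\infty\le\varepsilon}\mathcal R_T(\bar f_T,f_S)\ \ge\ -\Pi(k,R).$$

**Proof:** Here and in Section 5, $f,F,\psi$ denote $f_S,F_S,\psi_S$ at $S=S_*$, so that $f\asymp e^{-x^2}$. Fix $\delta\in(0,1/2)$. Constants may depend on $\delta,k,R,S_*$. No constant or $o(\cdot)$ term depends on the estimator.

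*The basis.* Let $e_j(t)=\sqrt2\sin(\pi jt)$ for $j\ge1$, and

$$p(x)=\frac{c}{1+\delta e^{3x^2/4}},\qquad \tau(x)=\int_{-\infty}^xp,\qquad w=\sqrt{p/f},\qquad s_j=w\,e_j(\tau),$$

where $c=c(\delta)$ makes $p$ a probability density. The substitution $t=\tau(x)$ shows that $(s_j)$ is an orthonormal basis of $L^2(f)$. Expand

$$\psi(x,y)=\sum_{j\ge1}a_j(x)s_j(y),\qquad a_j(x)=\int\psi(x,y)s_j(y)f(y)\,dy .$$

Lemma 5.1 gives

$$\lim_{j\to\infty}(\pi j)^2\|a_j\|^2=4\int\frac fp=\frac{4(1+\kappa\delta)}c, \tag{3.1}$$

where $\kappa=\int f(x)e^{3x^2/4}dx$ does not depend on $\delta$.

*The family and the prior.* Put

$$N=\frac{(1-\delta)\Omega}{\pi c},\qquad r=k-\delta,\qquad \lambda_j=\min\{1,(j/N)^r\},\qquad \sigma_j^2=\frac{1-\lambda_j}{T\lambda_j}.$$

Note that $T\asymp N^{2k-1}$ and $r>3/2$. For $\theta=(\theta_j)_{1\le j<N}$ let

$$D_\theta=\sum_{j<N}\sigma_j\theta_js_j,\qquad S_\theta=S_*+D_\theta,$$

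and write $f_\theta,F_\theta,\psi_\theta$ for the corresponding functions. By Lemma 5.2, $D_\theta$ is bounded and integrable. The function $\log(f_\theta/f)$ has derivative $2D_\theta$ and vanishes somewhere, so

$$|\log(f_\theta/f)|\le2\|D_\theta\|_1. \tag{3.2}$$

Let $\partial_v$ denote differentiation in $\theta$ along a vector $v$, and $|v|$ the Euclidean norm. For large $T$, Lemma 5.3 provides a compactly supported Lipschitz probability density $q(\theta)$ such that:

* **(P1)** $S_\theta\in\Sigma(k,R)$ and $\|D_\theta\|_\infty\le\varepsilon$ on the support of $q$;
* **(P2)** $\|D_\theta\|_1=o(N^{-1/2})$ uniformly on the support of $q$;
* **(P3)** $\int(\partial_vq)^2/q+4\|D_v\|_1^2\le(1+o(1))|v|^2$ uniformly in $v$.

Let $\mathbb E$ denote expectation when $\theta$ has density $q$ and $X^T$ has trend $S_\theta$. By (P1), it suffices to bound $\mathbb E\,\mathcal R_T(\bar f_T,f_\theta)$ from below.

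*The van Trees inequality.* Differentiating the formula for $f_\theta$ gives

$$\partial_vf_\theta(x)=2f_\theta(x)\int\big(F_\theta(y)-\mathbf 1_{\{y>x\}}\big)D_v(y)\,dy=\int\psi_\theta(x,y)D_v(y)f_\theta(y)\,dy . \tag{3.3}$$

In particular $|\partial_v\log f_\theta|\le2\|D_v\|_1$. By Girsanov's theorem, the likelihood $L_\theta$ of $X^T$ relative to $\theta=0$ is smooth in $\theta$, and

$$Z:=\partial_v\log(qL_\theta)=\partial_v\log q(\theta)+\partial_v\log f_\theta(X_0)+\int_0^TD_v(X_t)\,dW_t .$$

The second term is centred given $\theta$, and the third is centred given $(\theta,X_0)$. The three terms are therefore orthogonal, and (P3) yields

$$\mathbb EZ^2\le(1+o(1))|v|^2+T\,\mathbb E\int D_v^2f_\theta .$$

Fix $x$ and let $\Delta=\bar f_T(x)-f_\theta(x)$. If $\mathbb E\Delta^2<\infty$, integration by parts in $\theta$ gives $\mathbb E[\Delta Z]=\mathbb E\,\partial_vf_\theta(x)$. Since $\Delta^2\ge2\Delta Z-Z^2$, we obtain from (3.3)

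$$\mathbb E\Delta^2\ge\mathbb E\int\big(2\psi_\theta(x,y)D_v(y)-TD_v(y)^2\big)f_\theta(y)\,dy-(1+o(1))|v|^2. \tag{3.4}$$

This is trivially true when $\mathbb E\Delta^2=\infty$.

Choose $v_j=\sigma_j\lambda_ja_j(x)$. Then

$$TD_v(y)=\sum_j(1-\lambda_j)a_j(x)s_j(y)=:g(x,y),\qquad T|v|^2=\sum_j\lambda_j(1-\lambda_j)a_j(x)^2 .$$

Integrate (3.4) over $x$ and use $2\psi_\theta g-g^2=\psi_\theta^2-(\psi_\theta-g)^2$. The term $\psi_\theta^2$ contributes exactly the first order risk, so

$$T\,\mathbb E\,\mathcal R_T(\bar f_T,f_\theta)\ge-\mathbb E\|\psi_\theta-g\|_{S_\theta}^2-(1+o(1))\sum_j\lambda_j(1-\lambda_j)\|a_j\|^2. \tag{3.5}$$

*Evaluation.* We have $N\lambda_j\to0$ for each fixed $j$, and

$$N\sum_j\lambda_jj^{-2}\to\int_0^\infty\min(1,t^r)\,t^{-2}dt=\frac r{r-1}.$$

Together with (3.1), this gives

$$N\sum_j\lambda_j\|a_j\|^2\to\frac{4(1+\kappa\delta)}{\pi^2c}\,\frac r{r-1}. \tag{3.6}$$

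The ratio $\psi_\theta/\psi$ is the product of $f_\theta(x)/f(x)$, of $f(y)/f_\theta(y)$, and of either $F_\theta(y)/F(y)$ or $(1-F_\theta(y))/(1-F(y))$. By (3.2) and (P2), each factor is $1+o(N^{-1/2})$, uniformly in $x,y$ and $\theta\in\operatorname{supp}q$. Hence $\|\psi_\theta-\psi\|_{S_*}=o(N^{-1/2})$.

By Parseval's identity and (3.6), $\|\psi-g\|_{S_*}^2=\sum\lambda_j^2\|a_j\|^2=O(1/N)$. The triangle inequality and (3.2) now give

$$\|\psi_\theta-g\|_{S_\theta}^2\le\sum_j\lambda_j^2\|a_j\|^2+o(1/N).$$

So the right side of (3.5) is at least $-\sum\lambda_j\|a_j\|^2-o(1/N)$. By (3.6) and the definition of $N$,

$$\liminf_{T\to\infty}\ T\Omega\,\inf_{\bar f_T}\mathbb E\,\mathcal R_T(\bar f_T,f_\theta)\ge-\frac{4r}{\pi(r-1)}\,\frac{1+\kappa\delta}{1-\delta}.$$

Letting $\delta\to0$ and using (1.5) proves the theorem. $\square$

## 4 Estimator

Let $h(\omega)=(1-|\omega/\Omega|^k)_+$ and $K(x)=(2\pi)^{-1}\int h(\omega)e^{-i\omega x}d\omega$. Define

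$$\hat f_T(x)=\frac1T\int_0^TK(x-X_t)\,dt+f_*(x)-(K*f_*)(x). \tag{4.1}$$

This is a kernel estimator with its bias at the centre removed.

**Theorem 4.1** *Let $k$, $R$ and $S_*$ be as in Theorem 3.1. For every $T>0$ and every $S\in\Sigma(k,R)$,*

$$\mathcal R_T(\hat f_T,f_S)\le-\Pi(k,R)\,T^{-\frac{2k}{2k-1}}+\frac{16\|f_S\|^2}{T\Omega^2}.$$

*The last term is $O(T^{-(2k+1)/(2k-1)})$ uniformly on $\Sigma(k,R)$.*

**Proof:** Let $\varphi$ and $\varphi_*$ be the characteristic functions of $f_S$ and $f_*$. The estimator $\varphi_T(\omega)=T^{-1}\int_0^Te^{i\omega X_t}dt$ is unbiased for $\varphi(\omega)$. For fixed $\omega\neq0$ put

$$\Psi(y)=\int e^{i\omega x}\psi_S(x,y)\,dx=-\frac2{f_S(y)}\int_{-\infty}^y\big(e^{i\omega x}-\varphi(\omega)\big)f_S(x)\,dx,\qquad V(\omega)=\int|\Psi|^2f_S .$$

By Plancherel's theorem, $\mathcal R(S)=(2\pi)^{-1}\int V$. The function $\Psi$ is bounded and continuously differentiable, and

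$$\tfrac12\Psi'+S\Psi=\frac{(f_S\Psi)'}{2f_S}=\varphi(\omega)-e^{i\omega y}. \tag{4.2}$$

We claim that

$$\mathbf E_S|\varphi_T(\omega)-\varphi(\omega)|^2\le\frac{V(\omega)}T,\qquad V(\omega)\ge\frac{4-8|\varphi(\omega)|^2}{\omega^2}. \tag{4.3}$$

For the first inequality, let $H$ be a primitive of $\Psi$. Itô's formula and (4.2) give

$$T\big(\varphi_T(\omega)-\varphi(\omega)\big)+\big(H(X_T)-H(X_0)\big)=\int_0^T\Psi(X_t)\,dW_t .$$

All three terms are square integrable. Time reversal preserves the first term on the left and changes the sign of the second. By (F1) these two terms are orthogonal. The right side has second moment $TV(\omega)$, and the inequality follows.

For the second inequality, (4.2), integration by parts and the Cauchy–Schwarz inequality give

$$2\big(1-|\varphi(\omega)|^2\big)=-\int(f_S\Psi)'e^{-i\omega y}dy=-i\omega\int f_S\Psi\,e^{-i\omega y}dy\le|\omega|\sqrt{V(\omega)} .$$

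Squaring completes the proof of (4.3).

The Fourier transform of $\hat f_T-f_S$ is $h(\varphi_T-\varphi)-(1-h)(\varphi-\varphi_*)$. Using (4.3) and $1-h\le|\omega/\Omega|^k$, we get

$$\begin{aligned}\mathcal R_T(\hat f_T,f_S)&\le\frac1{2\pi}\int(1-h)^2|\varphi-\varphi_*|^2-\frac1{2\pi T}\int(1-h^2)V\\&\le R\Omega^{-2k}-\frac2{\pi T}\int\frac{1-h^2}{\omega^2}\,d\omega+\frac4{\pi T}\int\frac{1-h^2}{\omega^2}|\varphi|^2d\omega .\end{aligned}$$

Here

$$\int\frac{1-h^2}{\omega^2}\,d\omega=\frac2\Omega\Big(\frac2{k-1}-\frac1{2k-1}+1\Big)=\frac{4k^2}{(k-1)(2k-1)\Omega}. \tag{4.4}$$

By (1.5), the first two terms add up to $(1-2k)R\Omega^{-2k}=-\Pi\,T^{-2k/(2k-1)}$. Since $k\ge2$, we have $1-h^2\le2\omega^2/\Omega^2$, so the third term is at most $16\|f_S\|^2/(T\Omega^2)$.

Finally, splitting $\int|\varphi|^2$ at $|\omega|=1$ gives $\|f_S\|^2\le1/\pi+\|f_S^{(k)}\|^2$, which is bounded on $\Sigma(k,R)$. $\square$

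**Proof of Theorem 1.1:** The upper bound follows from Theorem 4.1, since $\Sigma_*\subset\Sigma(k,R)$.

If $\gamma_*<A_*$, then by (1.4) every trend uniformly close to $-x$ satisfies (1.3). Theorem 3.1 gives the lower bound.

If $\gamma_*=A_*$, take a smooth compactly supported $b\ge0$ with $b(\pm A_*)>0$. For small $\alpha>0$, every trend uniformly close to $S^\alpha(x)=-x(1+\alpha b(x))$ satisfies (1.3). Apply Theorem 3.1 with centre $S^\alpha$ and with $(\sqrt R-\|f_{S^\alpha}^{(k)}-f_*^{(k)}\|)^2$ in place of $R$. This ball lies inside the original one, and its parameter tends to $R$ as $\alpha\to0$. $\square$

**Remark 4.2** A plain kernel estimator is also second order minimax, contrary to the discussion in [2, Section 4]. Drop $f_*-K*f_*$ from (4.1) and, borrowing a device from [2], raise the exponent in $h$ to $k+\mu$ with $\mu=(\log T)^{-1/2}$. The bias then has norm at most $\Omega^{-k}(\sqrt R+C\Omega^{-\mu})$, where $\Omega^{-\mu}\to0$. The integral (4.4) changes by a factor $1+o(1)$, and the rest of the proof is unchanged.

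**Remark 4.3** The proof of Theorem 4.1 in [2] splits the error into a main part and a part due to the estimated boundary terms. Their mean squared norms are given the orders $T^{-1}$ and $T^{-(2k+1/2)/(2k-1)}$. The cross term is then said to be $O(T^{-(2k+1/4)/(2k-1)})$ by Hölder's inequality. That inequality gives only $O(T^{-(2k-1/4)/(2k-1)})$, which is larger than the second order term being computed.

**Remark 4.4** It is noted in [2, Remark 4.4] that the factor $2$ has no counterpart in [6]. The correction removes this discrepancy. Formula (1.2) also coincides with the constant of Gasparyan [4] for a Poisson process whose mean number of points per period is $4$.

## 5 Proofs of technical lemmas

We use the notation of Section 3. Note that $p\le c$, $p\asymp e^{-3x^2/4}$ and $w\asymp e^{x^2/8}$. All derivatives of $\log f$ and $\log p$ grow at most polynomially. By the substitution $t=\tau(x)$ and the Riemann–Lebesgue lemma,

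$$\int u\,\cos(\pi j\tau)\to0\quad\text{as }j\to\infty,\qquad\text{for every }u\in L^1(\mathbb R). \tag{5.1}$$

**Lemma 5.1** *As $j\to\infty$, $(\pi j)^2\|a_j\|^2\to4\int f/p$.*

**Proof:** We have $a_j(x)=\int G_x\,e_j(\tau)\,p\,dy$, where

$$G_x(y)=\frac{2f(x)\big(F(y)-\mathbf 1_{\{y>x\}}\big)}{\sqrt{f(y)p(y)}} .$$

This function jumps by $-2/w(x)$ at $y=x$. For $y\ne x$, the numerator and its $y$-derivative are $O(e^{-\max(x^2,y^2)})$. Indeed, if $|y|\le|x|$ use the factor $f(x)$, and otherwise use the Gaussian tails of $f$ and $F$. Since $(fp)^{-1/2}\asymp e^{7y^2/8}$, it follows that

$$|G_x(y)|+|G_x'(y)|\le Ce^{-(x^2+y^2)/20},\qquad y\neq x.$$

Integrating by parts on each side of $x$, we get

$$\frac{\pi j}{\sqrt2}\,a_j(x)=-\frac2{w(x)}\cos\big(\pi j\tau(x)\big)+\int G_x'(y)\cos\big(\pi j\tau(y)\big)\,dy .$$

The last term tends to $0$ in $L^2(dx)$, by (5.1) and dominated convergence. The first term has squared norm $2\int w^{-2}(1+\cos2\pi j\tau)$, which tends to $2\int f/p$. $\square$

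**Lemma 5.2** *Let $u_j=fwp^{k-1}e_j^{(k-1)}(\tau)$. For all $j\ge1$ and $0\le m\le k-2$,*

$$|s_j^{(m)}(x)|\le Cj^{m+1/4}e^{-x^2/20},\qquad \|fs_j^{(k-1)}-u_j\|\le Cj^{k-2}.$$

**Proof:** By induction on $m\ge0$,

$$s_j^{(m)}=\sum_{l=0}^mb_{m,l}\,w\,p^l\,e_j^{(l)}(\tau),$$

where $b_{m,m}=1$ and each $b_{m,l}$ is a polynomial, independent of $j$, in derivatives of $\log f$ and $\log p$. The second inequality follows, because $|e_j^{(l)}|\le Cj^l$ and $fw\asymp e^{-7x^2/8}$.

In the first inequality, the terms with $l\ge1$ obey the bound because $wp\asymp e^{-5x^2/8}$. For $l=0$, the tail estimate $\min(\tau,1-\tau)\le Cp$ gives

$$|e_j(\tau)|\le C\min(1,jp)\le C(jp)^{1/4},$$

and $wp^{1/4}\asymp e^{-x^2/16}$. $\square$

**Lemma 5.3** *For all large $T$ there is a compactly supported Lipschitz probability density $q$ satisfying (P1)–(P3).*

**Proof:** Let $\eta$ be a standard normal vector of the same dimension as $\theta$, with density $\phi$. We shall cut $\phi$ off using the norm $\mathcal N=M+N^{\delta/4}B$, where

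$$M(\theta)=2\Big\|\sum_{j<N}\sigma_j\theta_ju_j\Big\|,\qquad B(\theta)=\sum_{j<N}j^{k-7/4}\sigma_j|\theta_j|+\sqrt N\,\|D_\theta\|_1 .$$

Here $M$ is the principal part of the Sobolev distance, and $B$ controls the remainders. Recall that $T\sigma_j^2\le(N/j)^r\le(N/j)^k$ for $j<N$.

*Size of $B$.* By Lemma 5.2,

$$\mathbf E\|D_\eta\|_1\le\int\Big(\sum\sigma_j^2s_j^2\Big)^{1/2}\le C\Big(\sum\sigma_j^2j^{1/2}\Big)^{1/2}.$$

Since $r>3/2$, $k\ge2$ and $T\asymp N^{2k-1}$,

$$\mathbf EB(\eta)\le\frac{N^{k/2}}{\sqrt T}\sum_{j<N}j^{k/2-7/4}+C\Big(\frac{N^{1+r}}T\Big)^{1/2}\le C\big(N^{-1/4}+N^{-\delta/2}\big)\le CN^{-\delta/2}.$$

For a unit vector $v$, Jensen's inequality conditionally on $v\cdot\eta$ gives $\mathbf EB(\eta)\ge\sqrt{2/\pi}\,B(v)$. Hence

$$B(v)\le CN^{-\delta/2}|v|\quad\text{for all }v. \tag{5.2}$$

*Size of $M$.* We have $f^2w^2p^{2k-2}=fp^{2k-1}\le Cp$, and the functions $e_j^{(k-1)}$ are orthogonal on $(0,1)$. Since $\sigma_j^2j^{2k-2}\le C/N$,

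$$M(v)^2\le C\sum\sigma_j^2j^{2k-2}v_j^2\le C|v|^2/N. \tag{5.3}$$

Moreover $\mathbf EM(\eta)^2=4\sum\sigma_j^2\|u_j\|^2$, and each summand is $O(1/N)$. By (5.1),

$$\|u_j\|^2/(\pi j)^{2k-2}\to\int fp^{2k-1}\le c^{2k-1}.$$

Therefore

$$\begin{aligned}\mathbf EM(\eta)^2&\le\frac{4c^{2k-1}}T\sum_{j<N}\big((N/j)^k-1\big)(\pi j)^{2k-2}+o(1)\\&=\frac{4(\pi cN)^{2k-1}}{\pi T}\,\frac k{(k-1)(2k-1)}+o(1)=(1-\delta)^{2k-1}R+o(1).\end{aligned}$$

*The density.* These estimates show that $\limsup\mathbf E\,\mathcal N(\eta)<(1-\delta)\sqrt R$. By (5.2) and (5.3), $\mathcal N$ is $\ell$-Lipschitz with $\ell=CN^{-\delta/4}\to0$.

Fix a Lipschitz function $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,(1-\delta)\sqrt R]$ and to $0$ on $[(1-\delta/2)\sqrt R,\infty)$. Put

$$\chi=\zeta(\mathcal N),\qquad z=\mathbf E\chi(\eta)^2,\qquad q=\chi^2\phi/z .$$

By (F2) and Chebyshev's inequality, $z\to1$. Also

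$$\int\frac{(\partial_vq)^2}q=\frac1z\,\mathbf E\big(2\,\partial_v\chi(\eta)-\chi(\eta)\,v\cdot\eta\big)^2\le\frac{(C\ell+1)^2}z\,|v|^2 .$$

With (5.2), this proves (P3). On the support of $q$ we have

$$M(\theta)\le(1-\delta/2)\sqrt R,\qquad B(\theta)\le\sqrt R\,N^{-\delta/4}\to0,$$

which proves (P2).

*Proof of (P1).* The following estimates are uniform on the support of $q$. Lemma 5.2 gives

$$\max_{m\le k-2}\|D_\theta^{(m)}\|_\infty\le CB(\theta)\to0,\qquad 2\|fD_\theta^{(k-1)}\|\le M(\theta)+CB(\theta).$$

By (3.2), $\rho=f_\theta/f$ tends to $1$ uniformly.

Repeated differentiation of $f_S'=2Sf_S$ gives $f_S^{(k)}=(2S^{(k-1)}+P[S])f_S$, where $P[S]$ is a fixed polynomial in $S,\dots,S^{(k-2)}$. Thus

$$f_\theta^{(k)}-f^{(k)}=2\rho fD_\theta^{(k-1)}+(\rho-1)f^{(k)}+\rho f\,\big(P[S_\theta]-P[S_*]\big).$$

The difference $|P[S_\theta]-P[S_*]|$ is at most $B(\theta)$ times a fixed polynomial in $|x|$. The last two terms therefore tend to $0$ in $L^2$, and

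$$\|f_\theta^{(k)}-f^{(k)}\|\le(1-\delta/2)\sqrt R+o(1).$$

Together with $\|D_\theta\|_\infty\to0$, this proves (P1) for large $T$. $\square$

## References

[1] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[2] A. S. Dalalyan and Yu. A. Kutoyants. On second order minimax estimation of invariant density for ergodic diffusion. *Statistics & Decisions* 22 (2004), 17–42.

[3] C. Dalelane. Exact minimax risk for density estimators in non-integer Sobolev classes. arXiv:math/0504383.

[4] S. B. Gasparyan. Second order asymptotic efficiency for a Poisson process. arXiv:2006.13516.

[5] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995), 59–79.

[6] G. K. Golubev and B. Y. Levit. On the second order minimax estimation of distribution functions. *Math. Methods Statist.* 5 (1996), 1–31.

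[7] K. Itô and H. P. McKean. *Diffusion Processes and Their Sample Paths.* Springer, 1965.

[8] G. Kerkyacharian and D. Picard. Regression in random design and warped wavelets. *Bernoulli* 10 (2004), 1053–1105.

[9] Yu. A. Kutoyants. *Statistical Inference for Ergodic Diffusion Processes.* Springer, 2004.

[10] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158 (1988), 249–271.

[11] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16 (1980), 120–133.

[12] M. Schipper. Optimal rates and constants in $L_2$-minimax estimation of probability density functions. *Math. Methods Statist.* 5 (1996), 253–274.

[13] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104 (1986), 1–19.
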